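\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cW}{\mathcal{W}}

\title{The Exact Price of Switching in Learning Steady-State Reward:\\ A Lambert Series Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how the trajectory length needed to learn the expected reward of a switched linear dynamical system (SLDS) grows with the number $M$ of its convex regions. Suppose that, outside a fixed ball, the closed-loop matrices have squared norm at most $\gamma<1$. In dimension $n\gg\log M$, and at accuracy a small constant times $\sqrt n$, the worst-case length is $M^{2\Lambda(\gamma)+o(1)}$, where $\Lambda(\gamma)=\sum_{k\ge1}\gamma^k/(1-\gamma^k)$. Time-averages attain this exponent and no estimator improves on it. Up to a factor $\log n$, the same expression gives the worst-case mixing time. The upper bound combines reverse hypercontractivity along the sequence of modes with a linear-quadratic steering argument. The lower bound comes from an SLDS with only stable modes that stores one bit and corrects its own errors.
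\end{abstract}

\section{Introduction}

Finite-sample guarantees for average-reward control usually depend on how quickly the closed loop forgets its initial state. For a linear system, this speed can be read off a single matrix. Under state-dependent switching it cannot, since two trajectories contract towards each other only while they use the same mode.

Naeem and Pajic~\cite{np20} proved that an SLDS with polyhedral regions is geometrically ergodic if it is norm-stable outside a ball. For learning its expected reward to accuracy $\epsilon$ with confidence $1-\delta$, they gave a sample size of order $n/(\beta\epsilon^2\delta(1-\gamma))$. Their minorization constant $\beta$ is at most $(2\pi)^{-n/2}$. Later work obtained concentration of time-averages from transport-entropy inequalities~\cite{np22a,np22b}, and used drift conditions to learn switched nonlinear dynamics~\cite{wt26}. To our knowledge, none of these works determines how the cost depends on the number of regions.

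We ask for this dependence exactly: \emph{for a given contraction rate, which power of $M$ describes the slowest SLDS with $M$ regions?} Each switching decision carries at most $\log M$ nats about the state, and the contraction gradually erases whatever the system does with them. To get the right power, one has to balance these two effects without losing a constant factor, and then build a system that wastes nothing.

\subsection{Preliminaries and Background}

\paragraph{Notation.} We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\chi$ for indicators. We normalize total variation as $\|\mu-\nu\|_{tv}=\sup_B|\mu(B)-\nu(B)|$. For $w\sim\cN(0,I_n)$, let $Gf(y)=\E f(y+w)$. For $f\ge0$, let $\|f\|_{\alpha,\mu}=(\int f^\alpha d\mu)^{1/\alpha}$ and $\|f\|_{0,\mu}=\exp\int\log f\,d\mu$. Given $\gamma\in(0,1)$, put
\[
v=\frac1{1-\gamma},\qquad \eta_k=\frac{\gamma^k}{1-\gamma^k},\qquad \Lambda=\Lambda(\gamma)=\sum_{k\ge1}\eta_k,\qquad \kappa_j=\frac{\eta_{j+1}}{\gamma v}.
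\]
Then $\gamma v+1=v$, $\kappa_0=1$, and $\kappa_j=\gamma\kappa_{j-1}/(1+\gamma\kappa_{j-1})\le\gamma^j$. Consequently,
\begin{equation}\label{eq:ric}
\min_u\big(|u|^2+\gamma\kappa_{j-1}|m+u|^2\big)=\kappa_j|m|^2,\qquad\text{attained at }u=-\kappa_jm.
\end{equation}

\paragraph{Background.} Let $\R^n$ be partitioned into at most $M$ convex Borel regions $\cM_j$, where $M\ge2$. A linear policy $\pi$ gives closed-loop matrices $\hat A_j=A_j+B_j\pi$ and the SLDS
\begin{equation}\label{eq:sys}
x_{t+1}=y_{t+1}+w_{t+1},\qquad y_{t+1}=\hat A_{\sigma_t}x_t,\qquad \sigma_t=j\iff x_t\in\cM_j,
\end{equation}
with i.i.d.\ noise $w_t\sim\cN(0,I_n)$. Call mode $j$ \emph{stable} if $\|\hat A_j\|^2\le\gamma$, and \emph{unstable} otherwise. Following~\cite{np20}, we assume that each unstable mode has $\|\hat A_j\|^2\le c$ and has its region inside the ball $\{|x|\le\varrho\}$. Thus $|y_{t+1}|\le b:=\sqrt c\,\varrho$ whenever $\sigma_t$ is unstable. Regions with empty interior are almost surely not visited at times $t\ge1$, so we omit them from sequences of modes. The letter $C$ denotes constants that depend only on $\gamma$ and $b$, and may change from line to line.

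Let $P$ be the transition kernel of~\eqref{eq:sys}. The function $V(x)=|x|^2/(v(n+b^2))$ satisfies
\begin{equation}\label{eq:drift}
P^tV\le\gamma^tV+1 .
\end{equation}
There is a unique invariant distribution $\nu_\pi$~\cite{np20,hm11}, and $\int V d\nu_\pi\le1$. The reward is $r(x)=\sqrt{x^T\hat Px}$ with $0\preceq\hat P\preceq I_n$, and the quantity to be learned is $\rho(\pi)=\int r\,d\nu_\pi$.

Our contribution has two parts. We first prove upper bounds with exponent $2\Lambda$, for mixing (Section~\ref{sec:mix}) and for time-averages (Section~\ref{sec:learn}). We then prove matching lower bounds, valid for every estimator (Section~\ref{sec:case}). To summarize them, fix $0<\epsilon_0\le\gamma/10$ and $0<\delta<1/5$. Let $N^*(n,M)$ be the least $N$ for which some estimator, given $x_0=0,x_1,\dots,x_N$, learns $\rho(\pi)$ within $\epsilon_0\sqrt n$ with probability $1-\delta$ for every system as above. Then
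\begin{equation}\label{eq:main}
\frac{\log N^*(n,M)}{\log M}\longrightarrow 2\sum_{k=1}^\infty\frac{\gamma^k}{1-\gamma^k}\qquad\text{as }M\to\infty\text{ and }\frac n{\log M}\to\infty .
\end{equation}

\section{Mixing of SLDSs at the Optimal Exponent}\label{sec:mix}

For a linear system started at a point, the state is Gaussian with covariance at most $vI_n$. For an SLDS with convex regions, a similar statement holds conditionally on the modes, because convex observations preserve log-concavity (compare~\cite{abj22}).

Let $\cL_s$ be the class of probability measures that have, on some affine subspace, a density equal to $e^{-|x|^2/(2s)}$ times a log-concave function. Point masses are included. We use the following facts about $X\sim\mu\in\cL_s$.
\begin{itemize}
\item[(L1)] Translating $X$, or conditioning it on a convex set, keeps its law in $\cL_s$. If $\|A\|^2\le\gamma$, the law of $AX$ is in $\cL_{\gamma s}$. Also $\mu*\cN(0,tI_n)\in\cL_{s+t}$, and $G$ preserves log-concavity~\cite{pre73,sw14}.
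\item[(L2)] The logarithmic Sobolev inequality $\mathrm{Ent}_\mu(g^2)\le2s\int|\nabla g|^2d\mu$ holds~\cite{be85,bl00}. Hence $\mathrm{Var}\,g(X)\le s\,\mathrm{Lip}(g)^2$ and $\E e^{\langle h,X-\E X\rangle}\le e^{s|h|^2/2}$. By Jensen's inequality, the latter gives
\begin{equation}\label{eq:mean}
\big|\E[X\mid X\in B]-\E X\big|^2\le2s\log(1/\mu(B)).
\end{equation}
\item[(L3)] If $g$ is convex and $Z\sim\cN(\E X,sI_n)$, then $\E g(X)\le\E g(Z)$~\cite{har04}.
\end{itemize}

\begin{theorem}\label{thm:mix}
There is $C$ such that, with $\Theta_M=M^{2\Lambda}e^{C\sqrt{\log M}}$, every SLDS~\eqref{eq:sys} satisfies, for all $x$ and $t$,
\[
\|P^t(x,\cdot)-\nu_\pi\|_{tv}\le3\Big(1+\frac{|x|^2}n\Big)\exp\Big(-\frac t{\Theta_M\log 2n}\Big).
\]
\end{theorem}

The idea is to make every trajectory follow the modes of one reference trajectory, started from $x_1\sim\cN(0,vI_n)$. Two things stand in the way: the state may have too little variance, and it may have the wrong mean. Each costs a factor $M^{\Lambda}$.

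Fix $K\ge1$. The \emph{itinerary} of $x_1,\dots,x_K$ is the word $(\sigma_1,\dots,\sigma_K)$, with every letter after the first unstable one replaced by a blank. Let $p_y$ be its law when $y_1=y$. Let $q_m$ be its law when $y_1\sim\cN(m,\gamma vI_n)$, that is, when $x_1\sim\cN(m,vI_n)$. Write $q=q_0$.

\begin{lemma}\label{lem:itin}
For every itinerary $\tau$ and every $\mu\in\cL_{\gamma v}$ with mean $m$,
\[
\int\log p_y(\tau)\,\mu(dy)\ \ge\ \sum_{k=1}^K\frac{\log q_m(\tau_k\mid\tau_{<k})}{1-\gamma^k}.
\]
\end{lemma}

\begin{proof}
Blanks contribute $\log1=0$. We may therefore shorten $\tau$ and assume that $\tau_1,\dots,\tau_{K-1}$ are stable. Define
\begin{equation}\label{eq:fk}
f_{K+1}=1,\qquad f_k(x)=\chi_{\cM_{\tau_k}}(x)\,(Gf_{k+1})(\hat A_{\tau_k}x).
\end{equation}
These functions are log-concave, and $p_y(\tau)=Gf_1(y)$. Let $\mu_k$ be the law of $y_k$ given $\tau_{<k}$, when $y_1\sim\cN(m,\gamma vI_n)$. By (L1), $\mu_k\in\cL_{\gamma v}$ for $k\le K$.

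Put $\alpha_k=1-\gamma^k$. The reverse hypercontractive inequality in Claim~\ref{cl:rh} of the Appendix gives
\[
\|Gf_k\|_{\alpha_{k-1},\mu_k}\ \ge\ \|f_k\|_{\alpha_k,\;\mu_k*\cN(0,I_n)}
=q_m(\tau_k\mid\tau_{<k})^{1/\alpha_k}\,\|Gf_{k+1}\|_{\alpha_k,\mu_{k+1}} .
\]
Since $\alpha_0=0$, chaining these inequalities proves the lemma for $\mu=\mu_1$. The general case follows from (L3), because $y\mapsto-\log p_y(\tau)$ is convex.
\end{proof}

Next we steer the conditional mean towards zero. The change of measure below is the elementary half of the variational formula in~\cite{bd98}. Limiting each step to $\log M$ nats is in the spirit of data-rate theorems~\cite{ne04}.

\begin{lemma}\label{lem:overlap}
Let $y_1$ be deterministic with $\gamma^T|y_1|^2\le1$, and let $p$ be the law of the itinerary of $x_{T+1},\dots,x_{T+K}$. Then $p(\tau)\ge M^{-2\Lambda}e^{-C\sqrt{\log M}}q(\tau)$ on a set of $q$-probability at least $3/4$.
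\end{lemma}

\begin{proof}
We first compare $q_m$ with $q$. The Gaussian likelihood ratio and Jensen's inequality give
\[
\log q_m(\tau_{\le k})\ge\log q(\tau_{\le k})+\tfrac1v\big\langle m,\E_q[x_1\mid\tau_{\le k}]\big\rangle-\tfrac1{2v}|m|^2 .
\]
Summation by parts turns the right side of Lemma~\ref{lem:itin} into $\sum_k\lambda_k\log q_m(\tau_{\le k})$, where $\lambda_k=\eta_k-\eta_{k+1}$ for $k<K$ and $\lambda_K=1+\eta_K$. These weights are positive and sum to $v$. Hence
\begin{equation}\label{eq:shift}
\int\log p_y(\tau)\,\mu(dy)\ge\log q(\tau)-S(\tau)+\langle m,\zeta(\tau)\rangle-\tfrac12|m|^2,
\end{equation}
where $S(\tau)=-\sum_k\eta_k\log q(\tau_k\mid\tau_{<k})$ and $\zeta(\tau)=v^{-1}\sum_k\lambda_k\E_q[x_1\mid\tau_{\le k}]$.

Now consider, for $t\le T$, the controlled system $x_t=y_t+u_t+w_t$, $y_{t+1}=\hat A_{\sigma_t}x_t$. Let $\cG_t$ be generated by $\sigma_1,\dots,\sigma_t$ and by those $x_i$, $i\le t$, whose mode is unstable. Set
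\[
m_t=\E[y_t\mid\cG_{t-1}],\qquad u_t=-\kappa_{T+1-t}\,m_t .
\]
The law of $y_t$ given $\cG_{t-1}$ lies in $\cL_{\gamma v}$. After a stable mode this follows inductively from (L1), and after an unstable mode the law is a point mass.

Given $\cG_{t-1}$, the vector $\E[x_t\mid\cG_{t-1},\sigma_t]-m_t-u_t$ is centered. By~\eqref{eq:mean}, its second moment is at most $2v$ times the conditional entropy of $\sigma_t$, hence at most $2v\log M$. Therefore
\[
\E\big[|m_{t+1}|^2\mid\cG_{t-1}\big]\le\gamma|m_t+u_t|^2+2\gamma v\log M+b^2 .
\]
Multiply by $\kappa_{T-t}$, add $|u_t|^2$, use~\eqref{eq:ric}, and sum over $t$. This yields
\begin{equation}\label{eq:cost}
\E\Big[\sum_{t\le T}|u_t|^2+|m_{T+1}|^2\Big]\le\kappa_T|y_1|^2+(2\gamma v\log M+b^2)\sum_{j<T}\kappa_j\le2\Lambda\log M+C .
\end{equation}

The uncontrolled path has density $\exp(-\sum_t\langle u_t,w_t\rangle-\frac12\sum_t|u_t|^2)$ with respect to the controlled one. Apply Jensen's inequality, then~\eqref{eq:shift} given $\cG_T$, and then~\eqref{eq:cost}. With $\bar m=\E m_{T+1}$, we obtain
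\begin{align*}
\log p(\tau)&\ge\E\log p_{y_{T+1}}(\tau)-\tfrac12\E\sum_{t\le T}|u_t|^2\\
&\ge\log q(\tau)-S(\tau)+\langle\bar m,\zeta(\tau)\rangle-\Lambda\log M-C .
\end{align*}

It remains to bound $S$ and $\zeta$ for $\tau\sim q$. Given $\tau_{<k}$, at most $M$ letters are possible, so $-\log q(\tau_k\mid\tau_{<k})$ exceeds $\log M+a$ with probability at most $e^{-a}$. Thus $\E_q(S-\Lambda\log M)_+\le\Lambda$. Also, $\zeta$ is a convex combination of conditional expectations of $x_1$. Hence $\E_q\langle\bar m,\zeta\rangle^2\le v|\bar m|^2\le C\log M$, by~\eqref{eq:cost}. By Markov's inequality, with probability at least $3/4$ we have both $S\le\Lambda\log M+8\Lambda$ and $|\langle\bar m,\zeta\rangle|\le C\sqrt{\log M}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mix}]
Take initial states $x,x'$ with $U:=V(x)+V(x')\le8$. Choose $T\le C\log2n$ such that $\gamma^T\le1/4$ and Lemma~\ref{lem:overlap} applies to all such states. The two sets given by the lemma intersect in $q$-probability at least $1/2$. So, for any $K$, we can couple $(y_{T+1},\tau)$ with $(y'_{T+1},\tau')$ in such a way that $\tau=\tau'$ with probability at least $\beta_0=\frac12M^{-2\Lambda}e^{-C\sqrt{\log M}}$.

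By~\eqref{eq:drift} and Markov's inequality, $|y_{T+1}-y'_{T+1}|\le C\sqrt{n/\beta_0}$ except with probability $\beta_0/2$. For a suitable $K\le C\log(nM)$, we therefore have, with probability at least $\beta_0/2$,
\[
\tau=\tau'\qquad\text{and}\qquad\gamma^{K/2}|y_{T+1}-y'_{T+1}|\le\tfrac12 .
\]
On this event we claim that the conditional laws of $x_\ell$ and $x'_\ell$, where $\ell=T+K+1$, share mass at least $1/C$.

If $\tau$ has an unstable letter, then at the next step both states are mixtures of laws $\cN(y,I_n)$ with $|y|\le b$. They can be made equal with probability at least $1/C$, and kept equal afterwards.

Suppose instead that all letters are stable. Given $\tau$, the path is Markov, and the density of $x_{T+k}$ given $y_{T+k}=y$ is proportional to $f_k(x)e^{-|x-y|^2/2}$, with $f_k$ as in~\eqref{eq:fk}. This law is in $\cL_1$. The gradient in $y$ of the expectation of a Lipschitz function $g$ is $\mathrm{Cov}(g(x),x)$, which has norm at most $\mathrm{Lip}(g)$ by (L2). Each step from $y_{T+k}$ to $y_{T+k+1}$ thus multiplies Lipschitz constants by at most $\sqrt\gamma$. Since $G\chi_B$ is $1$-Lipschitz for every Borel set $B$, the two conditional laws are within $1/2$ in total variation.

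We have shown that $\|P^\ell(x,\cdot)-P^\ell(x',\cdot)\|_{tv}\le1-\beta$ when $U\le8$, with $\beta=\beta_0/C$. We finish with the argument of Hairer and Mattingly~\cite{hm11}. Put $d_\beta(x,x')=(1+\beta U/4)\chi_{x\ne x'}$. By~\eqref{eq:drift}, after a maximal coupling of $\ell$ steps the expectation of $d_\beta$ is at most
\[
1-\beta+\tfrac\beta4\big(\tfrac U4+2\big)\quad\text{if }U\le8,\qquad\qquad 1+\tfrac{\beta U}8\quad\text{if }U>8 .
\]
For $x\neq x'$, both bounds are at most $(1-\beta/4)\,d_\beta(x,x')$. Iterating with $x'\sim\nu_\pi$ gives
\[
\|P^t(x,\cdot)-\nu_\pi\|_{tv}\le(2+V(x))(1-\beta/4)^{\lfloor t/\ell\rfloor}.
\]
Since $\ell\le C\log M\log2n$, the theorem follows.
\end{proof}

\section{Non-Asymptotic Analysis of Time-Averages}\label{sec:learn}

Theorem~\ref{thm:mix} controls the correlations of the reward along a trajectory, and hence the error of its time-average.

\begin{theorem}\label{thm:learn}
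There is $C$ such that every SLDS~\eqref{eq:sys} started at $x_0=0$ satisfies, for all $N\ge1$,
\[
\E\Big(\frac1N\sum_{t=0}^{N-1}r(x_t)-\rho(\pi)\Big)^2\le\frac nN\,M^{2\Lambda}e^{C\sqrt{\log M}} .
\]
In particular, the error is at most $\epsilon$ with probability $1-\delta$ once $N\ge nM^{2\Lambda}e^{C\sqrt{\log M}}/(\epsilon^2\delta)$.
\end{theorem}

A direct use of Theorem~\ref{thm:mix} would leave an extra factor $\log n$. We remove it by projecting onto the directions that can affect the mode within $k$ steps, as in moment matching for switched systems~\cite{bpwl14}. The projection increases neither $M$ nor $\gamma$, so the exponent is preserved. The proof is in the Appendix.

\subsection{Discussion: The Exponent and the Assumptions Behind It}

The exponent does not involve $c$ or $\varrho$, so the unstable modes affect only the lower-order factor. Expanding the series shows that the coefficient of $\gamma^k$ in $\Lambda(\gamma)$ is the number of divisors of $k$. For example, $2\Lambda(1/2)\approx3.21$. At the ends of the range,
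\[
2\Lambda(\gamma)\sim2\gamma\quad(\gamma\to0),\qquad\qquad 2\Lambda(\gamma)\sim\frac2{1-\gamma}\log\frac1{1-\gamma}\quad(\gamma\to1).
\]
Strongly contracting systems can thus be evaluated in far fewer than $M$ steps. For weakly contracting ones, the time scale $1/(1-\gamma)$ enters the exponent of $M$.

The ergodicity theorem of~\cite{np20} holds for regions of any shape, but our bounds need convexity. Take $\hat A=0$ on the ball $|x|^2\le(1+\gamma/2)n$ and $\hat A=\sqrt\gamma I_n$ on its complement. By chi-square concentration, each of these two regions is left with probability at most $e^{-n/C}$ per step, for large $n$.

Some lower bound on $n$ is also needed in~\eqref{eq:main}. Indeed, one Gaussian step already gives $\beta\ge e^{-Cn}$ in the proof of Theorem~\ref{thm:mix}, whatever $M$ is.

\section{Case Study: An SLDS That Corrects Its Own Errors}\label{sec:case}

\begin{theorem}\label{thm:low}
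For $\gamma\in(0,1)$ and $\iota>0$ there is $C_0$ with the following property. If $M\ge C_0$ and $n\ge C_0\log M$, there are two SLDSs on $\R^n$, with only stable modes and with a common partition into at most $M$ polyhedra, such that for every $N\le M^{2\Lambda-\iota}$:
\begin{itemize}
\item[(i)] both systems satisfy $\int\|P^N(x,\cdot)-\nu_\pi\|_{tv}\,\nu_\pi(dx)\ge2/5$;
\item[(ii)] for $r(x)=|x|$, every estimator based on $x_0=0,x_1,\dots,x_N$ misses $\rho(\pi)$ by more than $\gamma\sqrt n/10$ with probability at least $1/5$, under one of the two systems.
\end{itemize}
\end{theorem}

The system stores a bit in the sign of one coordinate $z$. It keeps $|z|$ large by adding to it, at each step, a large projection of accumulated noise. A sign flip then has probability about $M^{-\Lambda}$. Each flip also leaves a record, in the form of blocks of coordinates with low variance. The system reads this record and undoes the flip, unless the noise disguises the record at many consecutive steps. That has probability about $M^{-\Lambda}$ again.

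\paragraph{Parameters.} Put $v_k=v(1-\gamma^k)$ and
\[
\Lambda_K=\sum_{k=1}^K\Big(\frac{v_K}{v_k}-1\Big)=\sum_{k=1}^K\frac{\gamma^k-\gamma^K}{1-\gamma^k}.
\]
Since $\Lambda_K\to\Lambda$, we can fix $K\ge2$ with $2(1-1/K)\Lambda_K>2\Lambda-\iota$. It suffices to argue along an arbitrary sequence with $M\to\infty$ and $n/\log M\to\infty$. Let
\[
H=\lfloor M^{1-1/K}\rfloor,\quad L=\log H,\quad H'=\lceil e^{\sqrt L}\rceil,\quad d=\lfloor\sqrt{nL}\rfloor,\quad\theta=\sqrt{2v_KL}.
\]
Call a quantity \emph{negligible} if it decays faster than every power of $H$.

A \emph{block} is a group of $d$ coordinates. It has \emph{age} $k$ if its law is $\cN(0,v_kI_d)$. Since $v_1=1$ and $v_{k+1}=\gamma v_k+1$, a block multiplied by $0$ has age $1$ at the next step, and a block multiplied by $\sqrt\gamma$ ages by one.

Given unit vectors $h_1,\dots,h_H\in\R^d$, a block $\xi$ \emph{fires} if $\langle h_i,\xi\rangle\ge\theta$ for some $i$. By a union bound,
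\begin{equation}\label{eq:fire}
\PP(\text{a block of age }k\text{ fires})=o\big(H^{1-v_K/v_k}\big),\qquad k\le K .
\end{equation}
By Claim~\ref{cl:test} in the Appendix, the $h_i$ can be chosen so that a block of age $K+1$ fails to fire with negligible probability. We also fix a \emph{small test}, with $H'$ unit vectors and threshold $\sqrt{2v_K\log H'}$. It fires with probability $o(1)$ at age $K$, and fails with negligible probability at age $K+1$.

\paragraph{State and regions.} Let $\Sigma=\{\pm1\}\times\{0,\dots,K\}$. The state has three parts:
\begin{itemize}
\item a scalar $z$;
\item a block $\xi(u,e)$ for each word $u$ over $\Sigma$ of length at most $K$ and each label $e\in\Sigma\cup\{\star\}$;
\item the remaining $n-o(n)$ coordinates, called the \emph{output}.
\end{itemize}
A region is specified by the following data:
\begin{itemize}
\item $s=\mathrm{sign}\,z$, with $\mathrm{sign}\,0=1$, and $a=\lfloor\min(|z|,L)\rfloor$;
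\item the lexicographically first pair $(p,i)$ with $\langle h_i,\xi(\emptyset,(s,p))\rangle\ge\theta$, if there is one;
\item the first vector of the small test on which $\xi(\emptyset,\star)$ fires, if there is one.
\end{itemize}
Each region is an intersection of half-spaces. Their number is at most $2(L+1)((K+1)H+1)(H'+1)\le M$. Call a region \emph{active} if the pair $(p,i)$ exists, and set $p=K$ otherwise. The \emph{symbol} of the region is $\omega=(s,p)\in\Sigma$.

For a sequence of symbols $\omega_t=(s_t,p_t)$, define
\[
\phi_t=\chi\{s_t\ne s_{t-1}(-1)^{p_{t-1}}\},\qquad D_t^k=\sum_{j=0}^{k-1}\phi_{t-j}-\sum_{j=1}^{k-1}p_{t-j},\qquad D_t=\max_{1\le k\le K}D^k_t\in\{0,\dots,K\}.
\]
Here $\phi_t$ marks an unintended flip, and $p_t$ is the number of flips undone at time $t$. So $D_t$ counts the recent flips still waiting to be undone; it is Lindley's formula for a queue~\cite{lin52}, cut off after $K$ steps.

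Note that $D^k_t$ is a function of the word $(\omega_{t-k},\dots,\omega_{t-1})$ and of $s_t$. Let $\cW_{(s,p)}$ consist of the words of length $1\le k\le K$ for which this function, at $s_t=s$, exceeds $p$. Let $\cW_\star$ consist of the single word made of $K$ copies of $(-1,0)$.

\paragraph{Matrices.} On a region with symbol $\omega=(s,p)$, the noiseless update is as follows.
\begin{itemize}
\item The block $\xi(u,e)$ becomes $\sqrt\gamma\,\xi(\omega u,e)$ if $u$ has length less than $K$ and $\omega u\notin\cW_e$. Otherwise it becomes $0$.
\item On an inactive region, $z$ becomes $0$. On an active one it becomes
\begin{equation}\label{eq:pump}
s(-1)^p\sqrt\gamma\;\frac{a\,sz+\theta\,\langle h_i,\xi(\emptyset,(s,p))\rangle}{\sqrt{a^2+\theta^2}} .
\end{equation}
\item System~0 multiplies the output by $0$. System~1 does the same, except on the active regions where the small test does not fire, where it uses the factor $\sqrt\gamma$. Call these regions \emph{revealing}.
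\end{itemize}
The nonzero rows of each matrix are orthogonal and have norm $\sqrt\gamma$. Hence all modes are stable.

\begin{proof}[Proof of Theorem~\ref{thm:low}]
\emph{Step 1: ages.} The mode depends only on $z$ and on the blocks $\xi(\emptyset,e)$, and these blocks feed only into $z$. The noise accumulated in a block therefore has no influence on the modes until the word of that block is empty.

Condition on $z_t$ and on the past values of $z$ and of the blocks $\xi(\emptyset,e)$. For $t>K$ and any initial state, the blocks $\xi_t(\emptyset,e)$ are then independent Gaussians. The age of $\xi_t(\emptyset,e)$ is the least $k$ with $(\omega_{t-k},\dots,\omega_{t-1})\in\cW_e$, or $K+1$ if there is none. For $1\le t\le K$ and $x_0=0$, the same holds with the age capped at $t$.

For $t>K$, the block with label $(s_t,D_t)$ has age $K+1$. So, except with negligible probability,
\begin{equation}\label{eq:sound}
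\text{the region at time $t$ is active, and }p_t\le D_t .
\end{equation}

\emph{Step 2: flips are rare.} Let $t>2K$. Suppose that $\phi_t=1$ and that the regions at times $t-K,\dots,t-1$ are active. Write $z_i=\bar z_i+g_i$, where $g_i\sim\cN(0,1)$ is the noise. By~\eqref{eq:pump}, $\bar z_t$ has sign $s_{t-1}(-1)^{p_{t-1}}$, so $g_t^2\ge\bar z_t^2=\kappa_0\bar z_t^2$. Also $\bar z_{i+1}^2\ge\gamma(a_i^2+\theta^2)$ at each active time $i$.

If $|z_i|\le L$, then $a_i=|\bar z_i+g_i'|$ for some $g'_i$ with $|g_i'-g_i|\le1$. In that case, for $i=t-j$, \eqref{eq:ric} gives
\[
(g'_{t-j})^2+\kappa_{j-1}\bar z_{t-j+1}^2\ \ge\ \kappa_j\bar z_{t-j}^2+\gamma\kappa_{j-1}\theta^2 .
\]
Summing over $j=1,\dots,K$, we get
\[
g_t^2+\sum_{j=1}^K(g'_{t-j})^2\ \ge\ \frac{\theta^2}v\sum_{k=1}^K\eta_k=2L(1-\gamma^K)\sum_{k=1}^K\eta_k\ \ge\ 2\Lambda_KL .
\]
If instead $|z_{t-j}|>L$ for some $1\le j\le K$, stop the sum before the least such $j$. The partial sum is then at least $\gamma\kappa_{j-1}\lfloor L\rfloor^2$, which is eventually larger.

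In both cases the standard Gaussian vector $(g_{t-K},\dots,g_t)$ has norm at least $\sqrt{2\Lambda_KL}-\sqrt K$. Hence
\begin{equation}\label{eq:flip}
\PP(\phi_t=1)\le H^{-\Lambda_K+o(1)},\qquad t>2K .
\end{equation}

\emph{Step 3: a conserved bit.} For $t>K$, put $W_t=s_t(-1)^{D_t}$. The definitions give
\[
D_{t+1}=\phi_{t+1}+\max\Big(0,\ \max_{k<K}D^k_t-p_t\Big).
\]
Say that an \emph{overflow} occurs at $t$ if $D^K_t$ exceeds $p_t$ and every $D_t^k$ with $k<K$. If~\eqref{eq:sound} holds and there is no overflow, then $D_{t+1}=\phi_{t+1}+D_t-p_t$. Since $s_{t+1}=s_t(-1)^{p_t+\phi_{t+1}}$, it follows that $W_{t+1}=W_t$.

For $1\le k<K$ we have $D^K_t-D^k_t=D^{K-k}_{t-k}-p_{t-k}$. An overflow at $t$ therefore means that
\[
D^k_{t-K+k}>p_{t-K+k}\qquad\text{for all }k=1,\dots,K .
\]
For $k=1$, this forces $\phi_{t-K+1}=1$. For each $k$ it forces $p_{t-K+k}<K$, so a block fired at time $t-K+k$. By Step~1, that block had age at most $k$. Conditioning successively and using~\eqref{eq:fire}, we obtain
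\[
\PP(\text{overflow at }t)\le\PP(\phi_{t-K+1}=1)\,(K+1)^KH^{-\Lambda_K}.
\]
When $x_0=0$, this is $o(1)$ for $K<t<3K$. For $t\ge3K$ and any initial state, it is at most $H^{-2\Lambda_K+o(1)}$ by~\eqref{eq:flip}.

By the choice of $K$, we have $NH^{-2\Lambda_K+o(1)}\to0$. So, with probability $1-o(1)$, no overflow and no failure of~\eqref{eq:sound} occurs for $K<t\le N+2K+1$, and $W_t$ is constant on this range. This holds for $x_0=0$ and, by shifting time, in stationarity.

Finally, $z$ and the blocks with labels in $\Sigma$ evolve autonomously. Their dynamics is invariant under reversing the sign of $z$ together with all signs in words and labels. This reverses $W_t$. Hence $W_t$ is uniform on $\{\pm1\}$, both for $x_0=0$ and in stationarity.

\emph{Step 4: proof of (i).} In stationarity, Step~3 gives $\E[W_0W_{N+K}]=1-o(1)$. The bit $W_0$ is determined by the path up to time $0$, while $W_{N+K}$ is a centered function of $x_N,\dots,x_{N+K}$. By the Markov property,
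\[
1-o(1)\le2\int\|P^N(x,\cdot)-\nu_\pi\|_{tv}\,\nu_\pi(dx).
\]

\emph{Step 5: proof of (ii).} We first separate the two rewards. In stationarity, with probability $1-o(1)$, the last $2K$ steps contain no flip and satisfy~\eqref{eq:sound}. The last $K$ symbols are then all $(1,0)$ or all $(-1,0)$, and these cases are equally likely. In the second case $\xi(\emptyset,\star)$ has age $K$. So the revealing regions have stationary probability at least $1/2-o(1)$.

Given the path of the other coordinates, the output is a centered Gaussian with scalar variance at least $1$. In System~1, that variance is at least $1+\gamma$ just after a revealing region. The other coordinates contribute $o(n)$ to $\E|x|^2$. The expected rewards of the two systems thus satisfy
\[
\rho_0\le(1+o(1))\sqrt n,\qquad\rho_1\ge\Big(\frac{1+\sqrt{1+\gamma}}2-o(1)\Big)\sqrt n .
\]
Since $\sqrt{1+\gamma}-1\ge(\sqrt2-1)\gamma$, eventually $\rho_1-\rho_0>\gamma\sqrt n/5$.

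Now drive both systems from $x_0=0$ with the same noise. They agree until a revealing region is visited. By~\eqref{eq:fire}, with probability $1-o(1)$ no region is active at times $t\le K$. Then $p_K\neq0$, so $\xi_t(\emptyset,\star)$ has age $K+1$ for $K<t\le2K$.

At a later time $t$, a smaller age requires $\omega_{t-K}=\dots=\omega_{t-1}=(-1,0)$. In that case $D^k_{t-1}=0$ for $k<K$, and $D^K_{t-1}\in\{0,1\}$. So either $W_{t-1}=-1$ or there is an overflow at $t-1$. By Step~3, with probability $1/2-o(1)$ neither happens up to time $N$.

The small test fails with negligible probability at age $K+1$. Hence the two trajectories coincide up to time $N$ with probability at least $1/2-o(1)$. On that event an estimator returns the same value for both systems, and this value cannot be within $\gamma\sqrt n/10$ of both rewards. Its two error probabilities therefore sum to at least $1/2-o(1)$.
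\end{proof}

Theorems~\ref{thm:learn} and~\ref{thm:low} together give~\eqref{eq:main}.

\section{Conclusion}

For SLDSs with $M$ convex regions that are norm-stable outside a fixed ball, the cost of mixing and of learning the expected reward has exponent exactly $2\sum_k\gamma^k/(1-\gamma^k)$ in $M$. Half of the exponent pays for cancelling the mean that switching can build up. The other half pays for imitating the variance that switching can suppress. A single system forces both payments in full.

Our lower bound concerns passive observation of the closed loop, at accuracy proportional to $\sqrt n$, with $\gamma$ fixed. We have not determined the true size of the factor $M^{o(1)}$, nor the behavior for fixed $M$ as $\gamma\to1$.

\begin{thebibliography}{99}\small
\bibitem{np20} M.~A. Naeem and M.~Pajic. Learning expected reward for switched linear control systems: a non-asymptotic view. arXiv:2006.08105, 2020.
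\bibitem{np22a} M.~A. Naeem and M.~Pajic. Transportation-inequalities, Lyapunov stability and sampling for dynamical systems on continuous state space. arXiv:2205.12448, 2022.
\bibitem{np22b} M.~A. Naeem and M.~Pajic. Concentration phenomenon for random dynamical systems: an operator theoretic approach. arXiv:2212.03670, 2022.
\bibitem{wt26} S.~G.~W. Wang and H.~Tyagi. Learning switched non-linear dynamical systems from a single trajectory. arXiv:2607.23502, 2026.
\bibitem{hm11} M.~Hairer and J.~C. Mattingly. Yet another look at Harris' ergodic theorem for Markov chains. In \emph{Seminar on Stochastic Analysis, Random Fields and Applications VI}, 2011.
\bibitem{abj22} P.~del Aguila Pla, A.~Boquet-Pujadas and J.~Jald\'en. Convex quantization preserves logconcavity. \emph{IEEE Signal Process. Lett.}, 2022.
\bibitem{pre73} A.~Pr\'ekopa. On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)} 34, 1973.
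\bibitem{sw14} A.~Saumard and J.~A. Wellner. Log-concavity and strong log-concavity: a review. \emph{Stat. Surv.} 8, 2014.
\bibitem{be85} D.~Bakry and M.~\'Emery. Diffusions hypercontractives. In \emph{S\'eminaire de Probabilit\'es XIX}, 1985.
\bibitem{bl00} S.~G. Bobkov and M.~Ledoux. From Brunn--Minkowski to Brascamp--Lieb and to logarithmic Sobolev inequalities. \emph{Geom. Funct. Anal.} 10, 2000.
\bibitem{har04} G.~Harg\'e. A convex/log-concave correlation inequality for Gaussian measure and an application to abstract Wiener spaces. \emph{Probab. Theory Related Fields} 130, 2004.
\bibitem{bd98} M.~Bou\'e and P.~Dupuis. A variational representation for certain functionals of Brownian motion. \emph{Ann. Probab.} 26, 1998.
\bibitem{ne04} G.~N. Nair and R.~J. Evans. Stabilizability of stochastic linear systems with finite feedback data rates. \emph{SIAM J. Control Optim.} 43, 2004.
\bibitem{bpwl14} M.~Ba\c{s}tu\u{g}, M.~Petreczky, R.~Wisniewski and J.~Leth. Model reduction by moment matching for linear switched systems. In \emph{American Control Conference}, 2014.
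\bibitem{lin52} D.~V. Lindley. The theory of queues with a single server. \emph{Proc. Cambridge Philos. Soc.} 48, 1952.
\bibitem{bor82} C.~Borell. Positivity improving operators and hypercontractivity. \emph{Math. Z.} 180, 1982.
\bibitem{gro75} L.~Gross. Logarithmic Sobolev inequalities. \emph{Amer. J. Math.} 97, 1975.
\bibitem{ccsw22} Y.~Chen, S.~Chewi, A.~Salim and A.~Wibisono. Improved analysis for a proximal algorithm for sampling. In \emph{Conference on Learning Theory}, 2022.
\bibitem{ko24} B.~Klartag and O.~Ordentlich. The strong data processing inequality under the heat flow. arXiv:2406.03427, 2024.
\end{thebibliography}

\section*{Appendix}

For Gaussian $\mu$, the first claim is Borell's inequality~\cite{bor82}. The proof is Gross's differentiation argument~\cite{gro75}, with the reference measure moving along the heat flow as in~\cite{ccsw22,ko24}.

\begin{claim}\label{cl:rh}
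Let $\mu\in\cL_{\gamma v}$, let $0\le\alpha<1$, and let $f\ge0$ be bounded and Borel. Then
\[
\|Gf\|_{\alpha,\mu}\ge\|f\|_{1-\gamma(1-\alpha),\;\mu*\cN(0,I_n)} .
\]
\end{claim}

\begin{proof}
By monotone convergence we may assume $\inf f>0$. Let $s=\gamma v$. For $t\in[0,1]$, put
\[
\mu_t=\mu*\cN(0,tI_n),\qquad F_t(x)=\E f(x+\sqrt{1-t}\,w),\qquad a(t)=1-\frac{(1-\alpha)s}{s+t}.
\]
The function $\psi(t)=\log\|F_t\|_{a(t),\mu_t}$ is continuous on $[0,1]$. On $(0,1)$, the heat equation gives
\[
\Big(a^2\int F_t^a\,d\mu_t\Big)\,\psi'(t)=a'\,\mathrm{Ent}_{\mu_t}(F_t^a)-2(1-a)\int|\nabla F_t^{a/2}|^2d\mu_t .
\]
Here $a'=(1-a)/(s+t)$ and $\mu_t\in\cL_{s+t}$, so the right side is nonpositive by (L2). Thus $\psi(0)\ge\psi(1)$. This is the claim, since $s/(s+1)=\gamma$.
\end{proof}

\begin{claim}\label{cl:test}
In Section~\ref{sec:case}, the vectors of either test can be chosen so that a block of age $K+1$ fails to fire with negligible probability.
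\end{claim}

\begin{proof}
Let $J\in\{H,H'\}$ be the number of vectors. Choose $\varepsilon\in(0,1)$ with $\lambda:=\frac{(1+\varepsilon)v_K}{(1-\varepsilon)v_{K+1}}<1$. Take $h_i=g_i/|g_i|$ with independent $g_i\sim\cN(0,I_d)$.

Since $d/L\to\infty$, each of the bounds $|\xi|^2\ge(1-\varepsilon)v_{K+1}d$ and $|g_i|^2\le(1+\varepsilon)d$ fails with negligible probability. If both hold and $\langle g_i,\xi/|\xi|\rangle\ge\sqrt{2\lambda\log J}$, then $\langle h_i,\xi\rangle\ge\sqrt{2v_K\log J}$. Given a block $\xi$ satisfying the first bound, the vectors therefore succeed independently, each with probability at least $J^{-\lambda-o(1)}$. All of them fail with probability at most $\exp(-J^{1-\lambda-o(1)})$, which is negligible for both values of $J$. Some fixed choice of the vectors does at least as well as this average.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:learn}}

\begin{proof}
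Let $\bar r=r-\rho(\pi)$ and $e(t)=\sup_s\|P^t\bar r(x_s)\|_{L^2}$. From $|x_{t+1}|\le\sqrt\gamma|x_t|+b+|w_{t+1}|$ we get $\E|x_t|^4\le Cn^2$, and the same holds in stationarity. The mean squared error is at most $\frac2Ne(0)\sum_te(t)$, and $e(t)\le C\sqrt n$. So it suffices to prove
\begin{equation}\label{eq:sum}
\sum_{t\ge0}e(t)\le C\sqrt n\,\Theta_M\log^4M .
\end{equation}

Fix $s$, and let $\tilde x$ be a two-sided stationary trajectory, independent of $x$ up to time $s$. The reward is $1$-Lipschitz. By Jensen's inequality, every coupling of the two futures given $(x_s,\tilde x_s)$ satisfies
\[
\|P^t\bar r(x_s)\|_{L^2}\le\|x_{s+t}-\tilde x_{s+t}\|_{L^2}.
\]
If $n<M$, Theorem~\ref{thm:mix} and the fourth moment bound give $e(t)\le C\sqrt n\exp(-t/(4\Theta_M\log2M))$, and~\eqref{eq:sum} follows.

Assume now $n\ge M$. Separate each pair of regions by a hyperplane. A region with nonempty interior contains a nonempty intersection of at most $M-1$ open half-spaces, so it is unbounded and its mode is stable. We may set the other matrices to zero. For both trajectories we then have
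\begin{equation}\label{eq:exp}
x_j=\sum_{i\ge0}\hat A_{\sigma_{j-1}}\cdots\hat A_{\sigma_{j-i}}\,w_{j-i},
\end{equation}
where $w_j=0$ for $j\le0$ in the case of the trajectory started at $0$.

For $k\ge1$, let $E$ be the span of the vectors $A^Th$, where $h$ is a unit normal of one of the hyperplanes and $A$ is a product of at most $k$ mode matrices, possibly empty. (If there is only one region, the system is linear and~\eqref{eq:sum} is immediate.) Then $\dim E\le M^{k+3}$. Let $\Pi$ be the orthogonal projection onto $E$. The \emph{reduced system} on $E$ has regions $\cM_j\cap E$, stable matrices $\Pi\hat A_j\Pi$ and noise $\Pi w_j$. Start it from $x'_s=\Pi x_s$. Almost surely, $x'_s$ and $x_s$ have the same mode.

As long as the modes have agreed, $x'_j$ is given by~\eqref{eq:exp} with factors $\Pi$ inserted. For a normal $h$, these factors do not change the inner product of $h$ with the terms $i\le k$. Each term $i>k$ contributes $\langle g,w_{j-i}\rangle$ to $\langle h,x_j-x'_j\rangle$, where $g$ belongs to a fixed set of at most $M^i$ vectors of norm at most $2\gamma^{i/2}$. By the Gaussian maximal inequality,
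\[
\E\big[|\langle h,x_j-x_j'\rangle|\,;\ \text{the modes agree before }j\big]\le C\sum_{i>k}\gamma^{i/2}\sqrt{i\log M}\le C\gamma^{k/4}\sqrt{\log M}.
\]
This difference does not depend on $w_j$, whereas $\langle h,x_j\rangle$ has conditional density at most $1$ given the past. A first disagreement at time $j$ requires one of the at most $M^2$ hyperplanes to separate $x_j$ from $x'_j$. It therefore has probability at most $CM^3\gamma^{k/4}$.

The same maximal inequality, applied to~\eqref{eq:exp} along an orthonormal basis of $E$, gives $\E|x'_s|^2\le C\dim E\,\log M$. All of this applies equally to $\tilde x$.

By Theorem~\ref{thm:mix}, we can couple the noises so that the two reduced systems meet at time $s+\lceil t/2\rceil$, except with probability $C\log M\exp(-t/(Ck\Theta_M\log M))$. Afterwards we use common noise. If the reduced systems meet and no disagreement occurs, then $x$ and $\tilde x$ share their modes and their noise during the last $\lfloor t/2\rfloor$ steps, so their distance contracts. Hence
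\[
e(t)\le C\sqrt n\Big(\gamma^t+tM^3\gamma^{k/4}+\log M\,e^{-t/(Ck\Theta_M\log M)}\Big)^{1/4}.
\]
Take $k=\lceil\sqrt{t/\Theta_M}\,\rceil$. For $t\ge C\Theta_M\log^4M$, the right side is at most $C\sqrt n\exp(-\sqrt{t/\Theta_M}/(C\log M))$. Summing this bound, and using $e(t)\le C\sqrt n$ for smaller $t$, proves~\eqref{eq:sum}.
\end{proof}

\end{document}
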